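# Analytical Learning without Expanding Abbreviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules learned by composing earlier rules grow quickly, and abbreviations keep them short. The saving is real only if the learner can work on the abbreviated rules. Its basic task is to find an *overlap*: a non-variable subterm of one term that unifies with another term.

We show that overlaps can be found in deterministic polynomial time when both first-order terms are written with linear abbreviations, that is, with definitions that use each parameter at most once. The expanded terms may be exponentially deep, and their variables may be repeated and shared without restriction. Thus a narrowing step, a critical pair, or an overlapping two-step rule can be found without expansion. Earlier polynomial algorithms required either a given location, or a ground term to search in and a restricted pattern.

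The proof rests on a periodicity lemma for two words whose letters may be identified on both sides. It also depends on the occurs check: over infinite trees the same problem is NP-hard. It is NP-hard as well when abbreviations may copy their parameters.

## Introduction

Laird and Gamble [9] formulate two learning algorithms for term-rewriting systems. The first, AL-1, extends explanation-based generalization [14] and turns a computation into a single rule. The second, AL-2, adapts rules to a new symbol that abbreviates a ground term. They close with two proposals. Abbreviations should be allowed parameters, and long rules should be built by composing two steps at a time.

The two proposals belong together. Consider the rule

$$plus(succ(x),y)\Rightarrow succ(plus(x,y)).$$

Compose it with itself, compose the result with itself, and so on. After $j$ rounds the rule has more than $2^j$ symbols. With the abbreviations $\sigma_0(z)\sim succ(z)$ and $\sigma_{i+1}(z)\sim\sigma_i(\sigma_i(z))$, it is just

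$$plus(\sigma_j(x),y)\Rightarrow \sigma_j(plus(x,y)).$$

For the next round, the learner must find a subterm of the right side that unifies with a variant of the left side. That subterm lies at depth $2^j$. Here it is easy to spot, but in general it is hidden inside an abbreviation, among exponentially many distinct candidates. The same search is needed to tell whether a new abbreviation can cut into the left side of an old rule, which is the situation AL-2 repairs. Both algorithms thus lead to one question.

> *The overlap problem.* Given terms $\alpha$ and $\tau$ written with abbreviations, does $\alpha$ unify with a non-variable subterm of $\tau$?

Linear abbreviations have since been studied as *straight-line* or *singleton tree grammars* [2, 13]. Gascón, Godoy and Schmidt-Schauß [6] unify two such terms in polynomial time. This settles the problem when the location is given, and places it in NP. Creus, Gascón and Godoy [4] obtain the same NP bound for one-context unification.

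The closest work is by Schmidt-Schauß [16], who treats ground $\tau$. He gives polynomial algorithms when $\alpha$ has no repeated variable or uses no abbreviations with parameters. His general algorithm is exponential in the number of repeated variables, and he leaves the complexity of that case open. We know of no earlier polynomial algorithm that searches for a location when both terms contain variables.

Our results are these:

- *Tractability.* For linear abbreviations, the overlap problem is solvable in deterministic polynomial time, with no restriction on the variables (Theorem 18). The special case of ground $\tau$ answers the question in [16].

- *Limits.* The problem is NP-hard if the occurs check is omitted (Theorem 20), or if an abbreviation may use a parameter several times (Theorem 21).

Theorem 20 shows how unification differs from matching here. The occurs check plays no part in matching against a ground term. With variables on both sides, it separates a polynomial problem from an NP-hard one.

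We first fix notation. We then prove that sliding one compressed word along another produces only polynomially many distinct systems of equations between letters. Next we reduce terms to words by following their longest paths, and assemble the algorithm. The two hardness results come last.

## Terms with Abbreviations

**Notation.** Terms are finite first-order terms. A *leaf symbol* is a constant or a variable. The letters of a word $P$ are $P[0],\dots,P[|P|-1]$, and a *factor* is a contiguous subword. An *image* of $P$ is the result of applying a letter-to-letter map. For an equivalence $E$ on letters, $P/E$ is the image that replaces each letter by its class. The least equivalence containing $E$ and $E'$ is $E\vee E'$. A *period* of $P$ is an integer $q\ge1$ such that $P[i]=P[i+q]$ whenever both are defined. ∎

**Definition 1** A *system of abbreviations* is a list of definitions $\sigma(z_1,\dots,z_r)\sim\tau$. Each $\sigma$ is a new symbol, and $\tau$ is built from function symbols, variables, the parameters $z_i$, and symbols defined earlier. The system is *linear* if no parameter occurs twice in a right side. Ordinary variables may occur any number of times, and have the same meaning in every definition. The size of a term written with abbreviations includes the size of the definitions.

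Abbreviations are linear until Theorem 21.

**Definition 2** A *frame* is an expression $f(\tau_1,\dots,\Box,\dots,\tau_r)$ with a hole in exactly one argument place. The other arguments are its *sides*. For a word $w$ of frames, $w\cdot\tau$ is the term obtained by putting each frame into the hole of the preceding one, and $\tau$ into the last hole. Substitutions act on such words frame by frame.

A system is in *normal form* if it has *term names* $A$ and *word names* $C$, with definitions of four kinds:

$$A\sim f(A_1,\dots,A_r),\qquad A\sim C\cdot A',\qquad C\sim f(A_1,\dots,\Box,\dots,A_r),\qquad C\sim C'C''.$$

The first kind includes $A\sim x$ for a leaf symbol $x$.

We identify a name with its expansion. The definitions of the word names form a *straight-line program*: a context-free grammar in Chomsky form in which each non-terminal generates one word. Its letters are frames, and there are no more of them than there are definitions. We call a word given by such a program *compressed*.

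We use the following published results.

**Fact 3** Each of the following takes deterministic polynomial time.

(a) Converting terms written with linear abbreviations to normal form [13].

(b) For compressed words: computing lengths; forming factors, images, concatenations, and powers with binary exponents; finding the first mismatch of two words; and finding the number of occurrences of $P$ in $T$, with the first and the last. If $|T|<2|P|$, the occurrences form an arithmetic progression [10, 11].

(c) Deciding whether a finite set of equations between terms in normal form has a unifier, and if so computing a most general one, written with linear abbreviations [6].

Call a word *$g$-repetitive* if, for each $r\ge1$, it has at most $gr$ distinct factors of length $r$. Factors and images of such a word are again $g$-repetitive. The next lemma is standard [3, 8].

**Lemma 4** A word with a program of $g$ productions has a set of at most $g$ *marked* positions such that every non-empty factor has an occurrence covering one of them. In particular the word is $g$-repetitive.

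PROOF: Choose one use of each production in the derivation tree. For $X\to a$, mark that letter. For $X\to YZ$, mark the first letter derived from $Z$. Given an occurrence of a factor, take the lowest node above all its letters, and move to the chosen use of that node's production. The copy of the factor found there covers a mark. ∎

## Aligning Two Words

In this section $P$ and $T$ are words over an alphabet $\Gamma$ of $k$ letters, and $L=|P|\ge1$.

**Definition 5** A *shift* is an integer $p$ with $0\le p\le|T|-L$. Its *window* is the factor of $T$ of length $L$ that starts at $p$. Let $E_p$ be the equivalence on $\Gamma$ generated by the pairs

$$(P[i],\,T[p+i]),\qquad 0\le i<L.$$

Let $per(p)$ be the least period of $P/E_p$, and let $\mathcal E(P,T)$ be the set of all the $E_p$.

Thus $E_p$ lists the identifications needed to make $P$ equal to the window. The word $P/E$ occurs in $T/E$ at $p$ iff $E_p\subseteq E$.

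**Example 6** Let $a,b,c,d,e$ be the frames $f(x,\Box)$, $f(y,\Box)$, $f(0,\Box)$, $f(1,\Box)$, $f(v,\Box)$. Take $P=(ab)^{100}$ and $T=(cded)^{100}$. An even shift gives the classes $\{a,c,e\}$ and $\{b,d\}$, which say that $x=v=0$ and $y=1$. An odd shift exchanges $x$ and $y$. So $\mathcal E(P,T)$ has two members. ∎

There may be exponentially many shifts, and there are exponentially many equivalences on $\Gamma$. We shall see that only polynomially many of the latter arise.

One elementary device is used repeatedly. In a sequence of pairs of letters, call an index a *record* if its pair is not in the equivalence generated by the earlier pairs. There are fewer than $k$ records. For *any* equivalence $E$, the first index whose pair is not in $E$ is a record.

### The Density of Long Periods

The next lemma is the core of the paper. Passing from low complexity to an annihilating polynomial is an idea of Kari and Szabados [7], and Step 2 is the classical argument of Morse and Hedlund [15]. The difficulty here is that each shift identifies letters in its own way, on both sides. There is therefore no single sequence for the shifts to annihilate. Step 1 shows that all but a few of them share an annihilator nevertheless.

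**Lemma 7** Let $P$ be $g$-repetitive, and let $\Omega$ be a set of shifts contained in an interval of $h$ integers. At most $3k^2$ members of $\Omega$ have $per(p)>7kgh$.

PROOF: Since $per(p)\le L$, we may assume $L>7kgh$. We may also assume that $\Omega$ is non-empty and, after deleting a prefix of $T$, that $0\in\Omega\subseteq[0,h)$. Put $H=2kh$.

*Step 1: a common recurrence.* Let $V=\mathbb Q^\Gamma$ be the space of rational weights on letters. For polynomials $u=\sum u_jz^j$ and $v=\sum v_jz^j$ with coefficients in $V$ and degree less than $H$, put

$$\langle u,v\rangle_i=\sum_j\bigl(u_j(P[i+j])+v_j(T[i+j])\bigr),\qquad 0\le i<L-H.$$

This is $\mathbb Q$-linear in $(u,v)$. Call $(\varphi,-z^p\varphi)$ a *relation* if $p\in\Omega$ and $\varphi\in V$ is constant on the classes of $E_p$. If a polynomial multiple of a relation has degree less than $H$, every $\langle\cdot\rangle_i$ vanishes on it.

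Let $N\subseteq\mathbb Q(z)^{2k}$ be the span of the relations over the field $\mathbb Q(z)$. Choose a basis $b_1,\dots,b_r$ of $N$ consisting of relations, and a non-zero $r\times r$ minor $\Delta=\sum\Delta_jz^j$ of their matrix. Then $\deg\Delta\le r(h-1)<H$. Let

$$V_0=\{\varphi\in V:(\varphi,0)\in N\}.$$

For $\varphi\in V_0$, Cramer's rule gives $\Delta\cdot(\varphi,0)=\sum a_jb_j$, with polynomials $a_j$ of degree at most $(r-1)(h-1)$. Hence

$$\sum_j\Delta_j\,\varphi(P[i+j])=0\qquad(\varphi\in V_0,\ \ 0\le i<L-H).\tag{1}$$

Call $p\in\Omega$ *ordinary* if every weight constant on the classes of $E_p$ belongs to $V_0$. We claim that at most $k^2$ shifts are not ordinary.

Choose a $\mathbb Q(z)$-linear map $\pi$ onto $\mathbb Q(z)^{2k-r}$ with kernel $N$. Define the *order* of a non-zero vector in that space as the least order at $z=0$ of its coordinates. Vectors of distinct orders are linearly independent over $\mathbb Q$. So the order takes at most $k$ values on $\pi(V\times0)$, and at most $k$ values on $\pi(0\times V)$. If $p$ is not ordinary, then for some $\varphi$,

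$$\pi(\varphi,0)=z^p\,\pi(0,\varphi)\ne0.$$

Thus $p$ is a value of the first kind minus a value of the second. This proves the claim.

*Step 2: a common period in the interior.* Let $R$ be the image of $P$ that replaces each letter by the vector of its weights under a basis of $V_0$. Then $R$ is $g$-repetitive and satisfies recurrence (1). For every ordinary $p$, the word $P/E_p$ is an image of $R$, because the indicator of each class lies in $V_0$.

Let $a$ and $b$ be the least and greatest exponents in $\Delta$. If $a=b$, then $R[i+a]=0$ for $0\le i<L-H$, and we put $q=1$. Otherwise consider the blocks

$$B_i=R[i+a]\cdots R[i+b-1],\qquad 0\le i\le L-H.$$

By (1), each of $B_i$ and $B_{i+1}$ determines the other, by a rule independent of $i$. There are at most $gH$ distinct blocks, and $L-H\ge gH$. So two blocks at some distance $q\le gH$ are equal. This equality propagates in both directions. In either case we have one number $q\le gH$ such that

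$$(P[i],P[i+q])\in E_p\qquad\text{for all ordinary }p\text{ and }H\le i<L-H-q.\tag{2}$$

*Step 3: the two ends.* Let $p$ be ordinary. Call $i\in[0,L-q)$ a *break* if $(P[i],P[i+q])\notin E_p$. This is equivalent to $(T[p+i],T[p+i+q])\notin E_p$. Since $L>7kgh\ge2H+h+q$, equation (2) excludes breaks in $[H,H+h]$.

Suppose there is a break above this interval, and let $i$ be the least one. Then $i$ is a record of the pairs $(P[j],P[j+q])$, read upward from $j=H$. Likewise $p+i$ is a record of the pairs $(T[j],T[j+q])$, read upward from $j=H+h$. Neither sequence depends on $p$. So $p$ is one of at most $k^2$ differences of records.

If there is a break below the interval, take the greatest one and read the pairs downward from the same starting points. This accounts for at most $k^2$ further shifts. Every remaining ordinary shift has no break, and so $per(p)\le q\le2kgh$. ∎

**Corollary 8** Let $P$ be $g$-repetitive, let $\lambda>0$, and put $K=168k^3g$. An interval of at most $4\lambda$ integers contains at most $K$ shifts with $per(p)\ge\lambda$.

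PROOF: This is trivial if $\lambda\le14kg$. Otherwise put $h=\lceil\lambda/(7kg)\rceil-1$. Then $7kgh<\lambda$ and $h\ge\lambda/(14kg)$. Cover the interval by $56kg$ intervals of $h$ integers, and apply Lemma 7 to each. ∎

### Counting and Listing the Alignments

**Theorem 9** If $P$ and $T$ have programs of at most $g$ productions each, then

$$|\mathcal E(P,T)|\le gK\,(1+4kK\log_2L),\qquad K=168k^3g.$$

PROOF: The equivalence $E_p$ depends only on the contents of the window. By Lemma 4 it is enough to consider windows that cover a marked position of $T$. Their shifts lie in $g$ intervals of at most $L$ shifts each. Fix one such interval $I$. By Corollary 8 it contains at most $K$ shifts with $per(p)\ge L/4$. It remains to count the equivalences of the other shifts.

*There are few periods.* Suppose some image $P/E$ has least period $q<L/4$. Let $P'$ be the prefix of $P$ of length $\lceil L/2\rceil$. The least period of $P'/E$ is also $q$. Indeed, if $q'<q$ were a period, then so would be $\gcd(q,q')$, by the theorem of Fine and Wilf [5]. That divisor of $q$ would then be a period of all of $P/E$.

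Now align $P'$ against $P$ itself, at shift $q$. The resulting equivalence is contained in $E$, so this alignment has least period at least $q$. Apply Corollary 8 to the pair $P',P$. Each range $[2^j,2^{j+1})$ contains at most $K$ such numbers $q$. So there are at most $K\log_2L$ in all.

*There are few equivalences for each period.* Fix $q<L/4$. Let $F_p$ be the equivalence generated by the pairs $(T[j],T[j+q])$ with $p\le j<p+L-q$.

Cut $I$ into two intervals of at most $\lceil L/2\rceil$ shifts. Within one of them, every index range $[p,p+L-q)$ contains the last shift $m$ of that interval. As $p$ increases, the equivalence generated by the indices up to $m$ shrinks, and the one generated by the indices from $m$ on grows. Each changes fewer than $k$ times. Hence $I$ splits into at most $4k$ intervals $J$, on each of which $F_p$ has a constant value $F$.

Let $p\in J$ have $per(p)=q$. Then $F\subseteq E_p$. Let $p'$ be the least member of $J$ congruent to $p$ modulo $q$. Each index $j\in[p',p+L-q)$ lies in the range of the shift $\min(j,p)\in J$, so $(T[j],T[j+q])\in F$. The windows at $p'$ and $p$ are therefore equal modulo $F$, and

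$$E_p=E_p\vee F=E_{p'}\vee F.$$

Thus $J$ and $p'$ determine $E_p$. Moreover $E_{p'}\subseteq E_p$, so $per(p')\ge q$. Since $p'$ is among the first $q$ members of $J$, Corollary 8 leaves at most $K$ choices for it.

Each of the $K\log_2L$ periods thus contributes at most $4kK$ equivalences from $I$. ∎

The bound is polynomial, since $L\le2^g$. To list the equivalences we follow the program for $P$, and use counting to discard the candidates that do not arise.

**Algorithm 1 (Align)**

Input: Compressed words $P$ and $T$.
Output: $\mathcal E(P,T)$.
Procedure:

1. For each non-terminal $X$ in the program for $P$, from the bottom up:
   - 1.1 If $X\to a$, the candidates are the equivalences generated by a single pair $(a,b)$ with $b\in\Gamma$. If $X\to YZ$, they are all $E\vee E'$ with $E\in\mathcal E_Y$ and $E'\in\mathcal E_Z$.
   - 1.2 Take the distinct candidates $E$ in an order compatible with inclusion. Let $\nu(E)$ be the number of occurrences of $X/E$ in $T/E$, minus the sum of $\nu(E')$ over the candidates $E'\subsetneq E$.
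   - 1.3 Let $\mathcal E_X$ be the set of candidates with $\nu(E)>0$.
2. Output the set computed for the start symbol.

**Theorem 10** *Align* computes $\mathcal E(P,T)$ in polynomial time.

PROOF: We show by induction that $\mathcal E_X=\mathcal E(X,T)$. An alignment of $YZ$ consists of an alignment of $Y$ and one of $Z$, so every member of $\mathcal E(X,T)$ is a candidate. The occurrences of $X/E$ in $T/E$ are the shifts whose equivalence is contained in $E$. By induction on inclusion, $\nu(E)$ is therefore the number of shifts whose equivalence is exactly $E$.

Theorem 9 bounds each $\mathcal E_X$, and hence the number of candidates. Fact 3(b) supplies the counts. ∎

## Spines

A term may have exponentially many paths, and we cannot align them all. We show that one path for each leaf symbol is enough.

**Definition 11** The *spine* $sp(\tau)$ of a term is the word of frames along the leftmost of its longest paths from the root to a leaf. For a leaf symbol $x$ of $\tau$, the *$x$-spine* $sp_x(\tau)$ is the word of frames along the path to the leftmost of the deepest occurrences of $x$. Thus $\tau=sp_x(\tau)\cdot x$.

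A pair $(w,\gamma)$, consisting of a word of frames and a term, is *anchored* if every side of $w$ is a proper subterm of $\gamma$.

**Lemma 12** For every term $\tau$ and substitution $\theta$, there is a leaf symbol $x$ of $\tau$ such that

$$sp(\theta(\tau))=\theta(sp_x(\tau))\;sp(\theta(x)).$$

PROOF: The leftmost longest path in $\theta(\tau)$ has the form $\omega\omega'$, where $\omega$ leads to a leaf of $\tau$. Let $x$ be the symbol there, and let $\omega_x$ be the path of $sp_x(\tau)$. Then $\omega_x\omega'$ also leads to a leaf of $\theta(\tau)$. The choice of both paths forces $|\omega|=|\omega_x|$, and then $\omega=\omega_x$. Finally, $\omega'$ must be the leftmost longest path in $\theta(x)$. ∎

**Lemma 13** Let $(w,\gamma)$ be anchored. For every substitution $\theta$,

$$sp(\theta(w\cdot\gamma))=\theta(w)\;sp(\theta(\gamma)).$$

Every leaf symbol $x$ of $w\cdot\gamma$ occurs in $\gamma$, and $sp_x(w\cdot\gamma)=w\;sp_x(\gamma)$.

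PROOF: Each side of $\theta(w)$ is a proper subterm of $\theta(\gamma)$. Its height is therefore smaller than that of the term in the adjacent hole. This gives the first claim.

An occurrence of $x$ at depth $d$ within a side of $w$ has depth at most $|w|+d$ in $w\cdot\gamma$. It has a copy inside $\gamma$ at depth at least $|w|+d+1$. This gives the second claim. ∎

**Lemma 14** A system in normal form can be changed in polynomial time, preserving the values of its term names, so that $(C,A')$ is anchored in every definition $A\sim C\cdot A'$. Programs for all the $x$-spines of its term names can then be computed in polynomial time.

PROOF: Given $A\sim C\cdot A'$, find the last occurrence in $C$ of each of its letters. Write $C=w_1c_1w_2c_2\cdots w_mc_m$, where the $c_i$ are these last occurrences. Replace the definition by

$$B_i\sim c_i\cdot A_i,\qquad A_{i-1}\sim w_i\cdot B_i\qquad(1\le i\le m),$$

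with $A_m=A'$ and $A_0=A$. If $w_i$ is empty, identify $A_{i-1}$ with $B_i$. The definition of $B_i$ is of the first kind. Each letter of $w_i$ equals some $c_j$ with $j\ge i$, so its sides are proper subterms of $B_i$. We treat each original definition once, using factors of the original words, so the total size is polynomial.

For $A\sim C\cdot A'$, Lemma 13 now gives $sp_x(A)=C\;sp_x(A')$. For $A\sim f(A_1,\dots,A_r)$, choose among the $A_i$ that contain $x$ the leftmost with the longest $x$-spine. Prefix the corresponding frame to that spine. ∎

## The Overlap Algorithm

When many shifts give the same equations, the corresponding subterms differ by repetitions of one word. We need to test all of them at once.

**Example 15** Let $w=succ(\Box)$. The term $w^i\cdot x$ unifies with $w^{100}\cdot0$ iff $i\le100$. It unifies with $w^{100}\cdot x$ iff $i=100$, and with $w^{100}\cdot y$ for every $i$. ∎

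**Lemma 16** Let $w$ be a non-empty compressed word of frames, and let $\gamma$ and $\alpha$ be terms, all written with linear abbreviations. The set

$$S=\{i\ge0: w^i\cdot\gamma\text{ unifies with }\alpha\}$$

is a union of polynomially many intervals, one of which may be unbounded. They can be computed in polynomial time.

PROOF: Test $i=0$ directly, replace $\gamma$ by $w\cdot\gamma$, and shift the index. We may thus assume that $(w,\gamma)$ is anchored. Let $q=|w|$, and let $W$ be the infinite word $www\cdots$.

For $\tau\in\{\gamma,\alpha\}$ define a set $D(\tau)$ as follows. For each leaf symbol $x$ of $\tau$, with $P=sp_x(\tau)$, include

- the numbers $\lfloor|P|/q\rfloor$ and $\lfloor|P|/q\rfloor+1$;
- the number $\lfloor j/q\rfloor$ for each record $j$ of the pairs $(P[j],W[j])$, $0\le j<|P|$.

The records can be found one at a time. Each is the first mismatch between the two words modulo the equivalence generated by the previous records.

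Call an integer a *landmark* if it is $0$, or a member of $D(\alpha)$ minus a member of $D(\gamma)$, or equal to $(|sp_x(\alpha)|-|sp_x(\gamma)|)/q$ for a common leaf symbol $x$. We prove:

$$\text{if }i\in S\text{ is not a landmark, then }i-1\in S\text{ and }i+1\in S.\tag{3}$$

It follows that each maximal run of non-negative non-landmarks lies inside $S$ or outside it. So $S$ is found by applying Fact 3(c) to each non-negative landmark and to the first member of each run.

To prove (3), let $\theta$ unify $w^i\cdot\gamma$ and $\alpha$, with common value $\zeta$. Let $r(\tau)$ be the greatest $m$ such that $\theta(w)^m$ is a prefix of $sp(\theta(\tau))$. Put $R=r(\alpha)$. By Lemma 13, $R=i+r(\gamma)$. For some term $\zeta'$ we have

$$\zeta=\theta(w)^R\cdot\zeta',\qquad\theta(\gamma)=\theta(w)^{R-i}\cdot\zeta'.$$

Since $i$ is not a landmark, $r(\tau)\notin D(\tau)$ for one of the terms $\tau\in\{\gamma,\alpha\}$. Take the symbol $x$ that Lemma 12 gives for this $\tau$, and put $P=sp_x(\tau)$.

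If $\theta(P)$ first differed from $\theta(W)$ at an index $j$, then $j$ would be a record and $r(\tau)=\lfloor j/q\rfloor\in D(\tau)$. So $\theta(P)$ is a prefix of $\theta(W)$. The first clause in the definition of $D(\tau)$ then gives $|P|\le(r(\tau)-1)q$. In particular $x$ is a variable. It occurs in one side of the equation, on the spine of $\zeta$, at a depth $d\le(R-1)q$. Here $d=|P|$ if $\tau=\alpha$, and $d=iq+|P|$ if $\tau=\gamma$.

We claim that $x$ has no other occurrence in the equation. The term $\theta(x)$ begins with $q$ consecutive frames of $\theta(W)$. It therefore contains every side of $\theta(w)$ as a proper subterm, and cannot occur inside such a side. Nor can it occur strictly above or below itself. Hence $\theta(x)$ occurs exactly once in $\zeta$. A second occurrence of $x$ could only be at the same location in the other side of the equation. That would give $|sp_x(\alpha)|=d=iq+|sp_x(\gamma)|$, making $i$ a landmark. This proves the claim. As $i\ge1$, it also shows that $x$ does not occur in $w$.

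We may therefore change $\theta(x)$ without affecting anything else. Let $i'=i\pm1$.

- Suppose $\tau=\alpha$. The term $\theta(w^{i'}\cdot\gamma)=\theta(w)^{R\pm1}\cdot\zeta'$ has the form $\theta(P)\cdot\xi$, because $d\le(R-1)q$.
- Suppose $\tau=\gamma$. The word $\theta(w^{i'}P)$ is a prefix of $\theta(W)$ of length $d\pm q\le Rq$. So $\theta(\alpha)=\zeta$ has the form $\theta(w^{i'}P)\cdot\xi$.

In both cases, changing $\theta(x)$ to $\xi$ gives a unifier for $i'$. ∎

Now fix an anchored pair $(C,\gamma)$. For $0\le\ell\le|C|$, let $C_\ell$ be the suffix of $C$ of length $\ell$, and let $\tau_\ell=C_\ell\cdot\gamma$.

Call an equivalence $E$ on frames *solvable* if some substitution makes equivalent frames equal. Equivalent frames must have the same function symbol and the same hole, and what remains is a set of equations between sides. Fact 3(c) therefore decides solvability and gives a most general solution $\mu_E$.

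**Algorithm 2 (Overlap)**

Input: A term $\alpha$ and an anchored pair $(C,\gamma)$.
Output: A list of sets whose union is $\{\ell: 1\le\ell\le|C|\text{ and }\tau_\ell\text{ unifies with }\alpha\}$. Each set is given as an arithmetic progression, or by the occurrences of one compressed word in another.
Procedure:

1. If $\alpha$ is a leaf symbol, stop. Output every $\ell$ if it is a variable not in $\gamma$, and nothing otherwise.
2. For each variable $x$ that occurs exactly once in $\alpha$ and not in $\gamma$, and each solvable $E\in Align(sp_x(\alpha),C)$, output

$$\{\,|C|-p:\ sp_x(\alpha)/E\text{ occurs in }C/E\text{ at }p\,\}.$$

3. For each leaf symbol $x$ of $\alpha$, and each power of two $\Lambda\le\min(|sp_x(\alpha)|,|C|)$, let $P$ be the prefix of $sp_x(\alpha)$ of length $\Lambda$. Let $T$ be the suffix of $C$ of length $\min(2\Lambda-1,|C|)$. For each solvable $E\in Align(P,T)$:
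   - 3.1 Compute the progression $\{\ell_0+iq:0\le i\le m\}$ of all numbers $|T|-p$ such that $P/E$ occurs in $T/E$ at $p$.
   - 3.2 If $m=0$, output $\{\ell_0\}$ if $\tau_{\ell_0}$ unifies with $\alpha$.
   - 3.3 Otherwise let $w$ be the prefix of $P$ of length $q$. Apply Lemma 16 to $\mu_E(w)$, $\mu_E(\tau_{\ell_0})$ and $\mu_E(\alpha)$, obtaining $S$. Output $\{\ell_0+iq:i\in S,\ i\le m\}$.

**Lemma 17** *Overlap* is correct and runs in polynomial time.

PROOF: There are polynomially many choices of $x$ and $\Lambda$. Theorem 10 gives polynomially many $E$ for each. Each case takes polynomial time by Fact 3 and Lemmas 14 and 16, and no case uses the output of another. Step 1 is immediate, so assume that $\alpha$ is not a leaf.

*Every output is a solution.* In step 2, put $P=sp_x(\alpha)$. For an output $\ell$ we have

$$\mu_E(\tau_\ell)=\mu_E(P)\cdot\mu_E(\tau_{\ell-|P|}).$$

The variable $x$ occurs neither in $P$ nor in $\tau_\ell$. Changing its value to $\mu_E(\tau_{\ell-|P|})$ gives a unifier.

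In step 3.3 we have $q<\Lambda$, since all shifts lie in $[0,\Lambda)$. For $1\le i\le m$, the word $C_{\ell_0+iq}$ begins with $w$ modulo $E$. Hence

$$\mu_E(\tau_{\ell_0+iq})=\mu_E(w)^i\cdot\mu_E(\tau_{\ell_0})\qquad(0\le i\le m).$$

So step 3.3 outputs exactly those $\ell$ in the progression for which $\mu_E(\tau_\ell)$ and $\mu_E(\alpha)$ unify. For such $\ell$, the terms $\tau_\ell$ and $\alpha$ unify.

*Every solution is output.* Let $\theta(\alpha)=\theta(\tau_\ell)$. By Lemmas 12 and 13, there is a leaf symbol $x$ of $\alpha$ with

$$\theta(sp_x(\alpha))\;sp(\theta(x))=\theta(C_\ell)\;sp(\theta(\gamma)).\tag{4}$$

Let $d=|sp_x(\alpha)|$.

Suppose $d<\ell$. Then $\theta(x)=\theta(\tau_{\ell-d})$ properly contains $\theta(\gamma)$. So $x$ is a variable that does not occur in $\gamma$. By (4), every side of $\theta(sp_x(\alpha))$ is a side of $\theta(C)$, and is therefore a subterm of $\theta(\gamma)$. Thus $x$ occurs in no side of $sp_x(\alpha)$, and so it occurs only once in $\alpha$. Equation (4) also shows that $\theta$ solves the equivalence of the shift $|C|-\ell$. Hence step 2 outputs $\ell$.

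Suppose $d\ge\ell$. Take the power of two with $\Lambda\le\ell<2\Lambda$, and the corresponding $P$ and $T$. By (4), $\theta$ solves the equivalence $E$ of the shift $|T|-\ell$. This $E$ is considered in step 3, and $\ell$ lies in its progression. Write $\theta=\theta'\circ\mu_E$. Then $\theta'$ unifies $\mu_E(\tau_\ell)$ and $\mu_E(\alpha)$, so step 3.2 or 3.3 outputs $\ell$. ∎

**Theorem 18** Let $\alpha$ and $\tau$ be first-order terms written with linear abbreviations. Their variables may be repeated and shared. One can decide in deterministic polynomial time whether $\alpha$ unifies with a non-variable subterm of $\tau$.

If it does, one can also compute such a subterm $\tau'$, a word $u$ with $\tau=u\cdot\tau'$, and a most general unifier of $\alpha$ and $\tau'$, all written with linear abbreviations. The subterm may be chosen to have least, or greatest, height.

PROOF: Apply Fact 3(a) and Lemma 14. Starting at the name of $\tau$, collect the names reached by passing from $A$ to $A_i$ in a definition $A\sim f(A_1,\dots,A_r)$, and from $A$ to $A'$ in a definition $A\sim C\cdot A'$.

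Every subterm of $\tau$ equals a collected name of the first kind, or equals $C_\ell\cdot A'$ with $\ell\ge1$ for a collected definition of the second kind. This follows by induction, since a subterm of a side of $C$ is also a subterm of $A'$.

Test the non-variable names of the first kind by Fact 3(c), and run *Overlap* for each definition of the second kind. The height of $C_\ell\cdot A'$ is $\ell$ plus the height of $A'$. The extreme members of each output set are explicit or are given by Fact 3(b), so a solution of extreme height can be selected.

To obtain $u$, concatenate the frames and words passed on the way to the selected name, and append the appropriate prefix of $C$ if there is one. Fact 3(c) gives the unifier. ∎

We return to learning. Let $\langle\alpha,\beta\rangle$ and $\langle\alpha',\beta'\rangle$ be rules with no common variables. A step by the first can overlap a subsequent step by the second in two ways.

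- If $\beta=u\cdot\beta_0$, where $\beta_0$ is not a variable and has a most general unifier $\theta$ with $\alpha'$, the two steps give the rule $\langle\theta(\alpha),\ \theta(u\cdot\beta')\rangle$.
- If $\alpha'=u\cdot\alpha_0$, where $\alpha_0$ is not a variable and has a most general unifier $\theta$ with $\beta$, they give the rule $\langle\theta(u\cdot\alpha),\ \theta(\beta')\rangle$.

Call these the *overlapping two-step rules*. AL-1 reads the location of such an overlap from an example. Theorem 18 finds one with no example.

**Corollary 19** For first-order rules and terms written with linear abbreviations, each of the following objects can be constructed in abbreviated form, or shown not to exist, in deterministic polynomial time:

(a) an overlapping two-step rule for two given rules;

(b) a narrowing step from a given term by a given rule;

(c) a critical pair of two given rules, other than the root overlap of a rule with itself.

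PROOF: Part (a) takes two applications of Theorem 18, and part (b) takes one. For (c), rename the variables apart and search each left side for an overlap with the other. To exclude the root, search its immediate subterms instead. In every case the result is formed by one replacement in the hole of $u$ and one substitution. ∎

## Two Counterexamples: Infinite Trees and Copied Parameters

Lemmas 13, 16 and 17 all use the fact that a term is larger than its proper subterms. Many Prolog systems omit the occurs check and unify over rational trees, where this fact fails. The next theorem shows that our use of it cannot be avoided unless P = NP.

**Theorem 20** For terms written with linear abbreviations, it is NP-hard to decide whether $\alpha$ unifies over rational trees with a non-variable subterm of $\tau$. This holds for a fixed signature, and with no variable common to $\alpha$ and $\tau$.

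PROOF: Take a propositional formula with $m$ clauses of three literals each. We use ternary symbols $f$ and $e$, a unary symbol $b$, and constants $0$ and $1$.

For $1\le i\le m$ and $1\le c\le3$, let $F_{ic}$ be the $f$-frame with its hole in place $c$ and a variable $u_{icd}$ in each other place $d$. Let $G=e(0,1,\Box)$. Define

$$W_0=b(\Box),\qquad W_i=W_{i-1}F_{i1}G\;W_{i-1}F_{i2}G\;W_{i-1}F_{i3}G,\qquad\tau=W_m\cdot0.$$

Let $Y_{ic}$ be the part of $W_i$ after the $c$-th displayed $G$. By induction, the subterms of $\tau$ with root $b$ are exactly the terms

$$b\bigl(F_{1c_1}G\,Y_{1c_1}\cdots F_{mc_m}G\,Y_{mc_m}\cdot0\bigr),\qquad c_1,\dots,c_m\in\{1,2,3\}.\tag{5}$$

Let $Y'_{ic}$ be $Y_{ic}$ with every variable $u$ renamed to $u'$. Let $G_{ic}$ be $e(0,y,\Box)$ if literal $c$ of clause $i$ is $y$, and $e(y,1,\Box)$ if it is $\neg y$. Define

$$\alpha_{m+1}=0,\qquad\rho_{ic}=G_{ic}Y'_{ic}\cdot\alpha_{i+1},\qquad\alpha_i=f(\rho_{i1},\rho_{i2},\rho_{i3}),\qquad\alpha=b(\alpha_1).$$

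These are $O(m)$ linear abbreviations.

The equation between $\alpha$ and (5) decomposes into three groups of equations:

- $u_{ic_id}=\rho_{id}$, for each $i$ and each $d\ne c_i$;
- equations $u'=u$ between a variable and its renaming;
- for each $i$, the equation $y=1$ or $y=0$ that makes literal $c_i$ of clause $i$ true.

Set every $u'$ equal to its $u$. The first group then defines each variable at most once, by a non-variable term. It has a solution in rational trees for any truth values of the $y$'s. So the terms unify iff the selected literals are consistent. Some selection is consistent iff the formula is satisfiable. ∎

The restriction to linear abbreviations is also needed. The following reduction is elementary. Related hardness results for tree automata appear in [12].

**Theorem 21** If a parameter may occur more than once in a definition, the overlap problem is NP-hard. This holds even when every abbreviation has one parameter, $\tau$ is ground, and $\alpha$ is written out in full.

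PROOF: Take $m$ clauses, each on three distinct variables. Let $v_{i1},\dots,v_{i7}\in\{0,1\}^3$ be the assignments to the variables of clause $i$ that satisfy it. Use a symbol $c$ of arity four and a symbol $f$ of arity seven. Define

$$\sigma_0(z)\sim b(z),\qquad\sigma_i(z)\sim f\bigl(\sigma_{i-1}(c(v_{i1},z)),\dots,\sigma_{i-1}(c(v_{i7},z))\bigr),$$

and put $\tau=\sigma_m(0)$. Its subterms with root $b$ are the terms $b(c(v_1,\dots c(v_m,0)\dots))$ in which each $v_i$ satisfies clause $i$. Let $\alpha$ have the same form, with $v_i$ replaced by the three variables of clause $i$. An overlap exists iff the formula is satisfiable. ∎

## Conclusions

For first-order terms with linear abbreviations, finding where two rules overlap takes time polynomial in their abbreviated size. A learner can therefore search for a two-step composition, or check whether a new abbreviation overlaps an old rule, without expanding anything. Omitting the occurs check, or allowing parameters to be copied, makes the search NP-hard.

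Theorems 9 and 10 concern words alone and may be useful elsewhere. Any polynomial-time condition on the equivalence $E_p$ can be tested over all shifts of two compressed words in polynomial time. With the two alphabets taken disjoint, this includes function matching and parameterized matching in the sense of [1].

Two limitations should be noted. The exponents are large, and we have not tried to reduce them. Also, our bounds apply to one search on the rules as given, and say nothing about which of the resulting rules are worth keeping.
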